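\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large \bf A dichotomy for density estimation along level sets
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Level-set aggregation estimates a density at $x$ from the region where a pilot estimator takes nearly the same value as at $x$. It was proposed as a remedy for the curse of dimensionality that needs no structural assumption. We determine when it improves on the kernel rate. Let $f$ be a $C^2$ density on $\R^d$, $d\ge2$, with bounded and square integrable derivatives, which is real analytic or has a connected set of non-critical points of full probability. Some transformation of one nonnegative-kernel estimator with a small bandwidth matrix has mean integrated squared error $o(n^{-4/(d+4)})$ if and only if $f$ is elliptical and unimodal. This holds even when the transformation is chosen knowing both $f$ and the sample. For every other such $f$ we find the exact asymptotic risk. We also show that the rate is not improved by any monotone combination of a fixed number of local estimators that are monotone in a common Mahalanobis distance to the observations. A data-driven estimator attains the exact constant, which is smaller than that of the optimally tuned kernel estimator. The same estimator attains the univariate rate at smooth, compactly supported elliptical densities.
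\end{abstract}

\section{Introduction}

With a nonnegative kernel, the kernel estimator of a smooth density on $\R^d$ has mean integrated squared error of order $n^{-4/(d+4)}$. This is slow already in moderate dimensions, see \cite{cd}. Following the nonlinear aggregation method of \cite{biau} for regression, \cite{cfgk} proposed to estimate $f(x)$ by the empirical mass per unit volume of the set where some pilot estimators take nearly the same values as at $x$. If the level sets of $f$ were known, this would be a one-dimensional smoothing problem. Those authors study consistency and asymptotic normality, the latter with the size of the pilot sample tending to infinity first, and they report gains over kernel estimators in simulations. They impose no structure on $f$. It remained open how much of the one-dimensional behaviour survives when the level sets are estimated from a sample of comparable size.

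We answer this question density by density, under the smoothness and connectedness assumptions H1 and H2 below. Throughout, an elliptical density is understood to be unimodal. There are three main results.
\begin{itemize}
\item[1)] With one kernel pilot and a small bandwidth matrix, the rate improves exactly at elliptical densities. At every other density it remains $n^{-4/(d+4)}$, whatever function of the pilot is used, and we compute the best constant (Theorem \ref{main}).
\item[2)] The obstruction is not specific to kernels. At a non-elliptical density, the same rate bounds from below the risk of every monotone combination of a fixed number of monotone local estimators based on a common distance, even if an oracle designs all of them for that density (Theorem \ref{mono}).
\item[3)] One data-driven estimator attains the best constant at non-elliptical densities, and the univariate rate at smooth elliptical densities with compact support (Theorem \ref{data}).
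\end{itemize}
We also give the exact asymptotic risk of the best, not necessarily monotone, function of $M<d$ kernel pilots with proportional bandwidths, under a rank condition and more smoothness (Theorem \ref{exact}).

The mechanism is simple. The leading bias of an isotropic kernel estimator is a multiple of $\Delta f$. A function of the pilot can remove the part of this bias that is constant on the level sets of $f$, and we show that it can remove nothing else. The rate therefore improves only if $f$ solves an equation $\Delta f=\phi(f)$, and nonnegative decaying solutions of such equations are radial.

Fast rates under an assumed shape of the level sets go back to \cite{stute} and \cite{flm}; see also \cite{lieb} and \cite{xs}. Our results show that level-set smoothing of a kernel pilot gains in rate only on the elliptical model of \cite{stute}. A lower bound valid at every density is known for the untransformed univariate kernel estimator \citep{dp}. Bounds of that kind do not cover nonlinear rules tuned to the density, for which they can fail. Linear aggregation is studied in \cite{rt}, and extrapolation over bandwidths in \cite{ss} and \cite{ts}. The average of the bias over a level set also appears in the risk expansions of \cite{dw} for highest density regions.

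Radial symmetry for $\Delta f=\phi(f)$ originates in \cite{gnn}. For merely continuous $\phi$ it is due to \cite{brock}, see also \cite{ruiz}, and a nonlocal analogue is proved by \cite{chvy}. Proposition \ref{sym} is a version of these results, and its idea is not new. Since we can assume nothing about $\phi$, we give a direct proof, which is an infinitesimal form of their continuous Steiner symmetrization.

Section \ref{notat} fixes the notation and Section \ref{comb} states the results. Section \ref{models} applies them to some standard models. All proofs are in the Appendix.

\section{Notation}\label{notat}

Let $d\ge2$. We write $\mu$ for Lebesgue measure on $\R^d$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the norm of $L^2(\mu)$. The open ball of centre $x$ and radius $r$ is $\mathcal B(x,r)$, and $\omega_d=\mu(\mathcal B(0,1))$. The observations $X_1,\dots,X_n$ are iid with law $P$ and density $f$. We put $G=\{x:\nabla f(x)\ne0\}$.

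The kernel $K$ is a radial $C^\infty$ probability density that vanishes outside $\mathcal B(0,1)$ and has negative radial derivative for $0<\|z\|<1$. Let $\kappa_i=\int z_1^{2i}K(z)dz/(2i)!$. All matrices denoted by $H$ or $A$ are symmetric, and positive definite unless stated otherwise. We put
$$K_H(z)=\frac{K(H^{-1}z)}{\det H},\qquad \hat f_H(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad f_H=K_H*f,$$
and $L_Af=\tr(A^2D^2f)$, so that $L_I$ is the Laplacian.

We call $f$ \emph{elliptical}, with matrix $A$ and generator $g$, if $f(x)=g(\|A^{-1}(x-x_0)\|^2)$ for some $x_0$ and some nonincreasing $g$. It has a \emph{convex tail} if $r\mapsto g(r^2)$ is convex for large $r$. Normal, Student and compactly supported elliptical densities have convex tails.

\section{The combined estimator}\label{comb}

Let $\mathbf f=(f_1,\dots,f_M)$ be pilot estimators, and let $P_l$ be the empirical measure of a second sample. The estimator of \cite{cfgk} is
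$$\hat f_{\rm agg}(x)=\frac{P_l(B(\epsilon,x))}{\mu(B(\epsilon,x))},\qquad B(\epsilon,x)=\Big\{y:\max_{j\le M}|f_j(y)-f_j(x)|<\epsilon\Big\}.$$
It depends on $x$ only through $\mathbf f(x)$. Thus it has the form $\Phi\circ\mathbf f$, with $\Phi$ depending on both samples. For one kernel pilot we therefore study
\begin{equation}\label{oracle}
R_n(H)=\E\inf_\Phi\|\Phi\circ\hat f_H-f\|_2^2 ,
\end{equation}
where $\Phi$ runs over all Borel functions. The infimum can be restricted to a countable family of step functions, so it is measurable. Because it is inside the expectation, a lower bound on $R_n(H)$ applies to every choice of $\epsilon$, to every smoothed version of $\hat f_{\rm agg}$, and to a second sample of any size.

\subsection{Assumptions}

\begin{itemize}
\item[H1] $f$ is of class $C^2$, and $f$ and its derivatives up to order two are bounded and square integrable.
\item[H2] $P(G)=1$, and either $G$ is connected or $f$ is real analytic.
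\end{itemize}
Under H1, $f$ tends to zero at infinity. Both assumptions hold for all finite mixtures of nondegenerate normal densities. H2 also holds if $\{f>0\}$ is connected and contains finitely many critical points.

\subsection{Symmetry}

\begin{prop}\label{sym}
Assume H1 and H2.
\begin{itemize}
\item[(a)] Let $A\ne0$ be positive semidefinite. Suppose that $L_Af(p)=L_Af(p')$ whenever $p,p'\in G$ and $f(p)=f(p')$. Then $A$ is invertible and $f$ is elliptical with matrix $A$.
\item[(b)] If $G$ is connected and $f=\Phi\circ f_H$ for some $H$ and some function $\Phi$, then $f$ is elliptical with matrix $H$.
\end{itemize}
\end{prop}

\subsection{Optimality with one pilot}

The variation of the bias within level sets is measured by
$$\V_A(f)=\inf_\phi\|L_Af-\phi\circ f\|_2^2,\qquad \V(f)=\inf_{\det A=1}\V_A(f).$$
Define
\begin{equation}\label{const}
\mathcal C(f)=\frac{d+4}4\,\|K\|_2^{8/(d+4)}\Big(\frac{4\kappa_1^2\,\V(f)}d\Big)^{d/(d+4)}.
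\end{equation}

\begin{theo}\label{main}
Assume H1 and H2.
\begin{itemize}
\item[(a)] If $f$ is not elliptical, then $\mathcal C(f)>0$, and there is $\rho_0>0$ such that for every $0<\rho\le\rho_0$
$$\lim_{n\to\infty}n^{4/(d+4)}\inf_{\|H\|\le\rho}R_n(H)=\mathcal C(f).$$
\item[(b)] If $f$ is elliptical with matrix $A$, then $\mathcal C(f)=0$ and the same limit is zero for every $\rho>0$. If moreover $f$ has a convex tail, then $R_n(hA)=O(1/n)$ for every fixed $h>0$. This bound is attained by a nonrandom, nondecreasing $\Phi$.
\end{itemize}
\end{theo}

Part (a) covers every sequence of bandwidth matrices tending to zero, however fast and however eccentric. This rests on the following nonasymptotic bound.

\begin{prop}\label{low}
Assume H1 and H2, and that $f$ is not elliptical. There are $c,\rho_0>0$ such that for all $n$ and all $H$ with $\|H\|\le\rho_0$,
$$R_n(H)\ge c\min\Big\{1,\ \|H\|^4+\frac1{n\det H}\Big\}.$$
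\end{prop}

\begin{rem}\label{strict}\rm
The usual optimal asymptotic constant of $\hat f_H$ itself is \eqref{const} with $\V(f)$ replaced by $\min_{\det A=1}\|L_Af\|_2^2$. This minimum is attained, because $\|L_Af\|_2\ge c\|A\|^2$ by Plancherel's theorem. Since $\int fL_Af=-\|A\nabla f\|_2^2\ne0$, a linear $\phi$ already gives $\V_A(f)<\|L_Af\|_2^2$. So level-set smoothing improves the constant at every density satisfying H1 and H2.
\end{rem}

\subsection{Several pilots}

Let $\|A\|=1$ and $\rho>0$. A \emph{monotone local estimator} with matrix $A$ and range $\rho$ is an estimator of the form
$$x\mapsto\Psi\big(\|A^{-1}(X_1-x)\|\wedge\rho,\ \dots,\ \|A^{-1}(X_n-x)\|\wedge\rho\big),$$
where $\Psi:(0,\rho]^n\to\R$ is Borel and nonincreasing in each argument. In words, moving an observation closer to $x$ cannot lower the estimate at $x$. The function $\Psi$ is otherwise arbitrary, and may depend on $n$ and on $f$. The class contains all kernel estimators with $H=hA$, $h\le\rho$, and a radially nonincreasing kernel vanishing outside $\mathcal B(0,1)$. It is closed under subsampling, averages, maxima, medians and increasing transformations.

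\begin{theo}\label{mono}
Assume H1 and H2, and that $f$ is not elliptical. There are $c,\rho_0,n_0>0$, depending only on $f$, with the following property. Let $n\ge n_0$, and let $f_1,\dots,f_M$ be monotone local estimators with a common matrix $A$ and range at most $\rho_0$. Let $\Phi:\R^M\to\R$ be nondecreasing in each coordinate and depend measurably on the sample. Then
$$\E\|\Phi(f_1,\dots,f_M)-f\|_2^2\ge c\,4^{-M}n^{-4/(d+4)}.$$
\end{theo}

\begin{rem}\rm
\begin{itemize}
\item[1)] If $\Phi$ is nonrandom, or is learned from an independent sample, the combination is itself a monotone local estimator. The bound then holds with $M=1$, however many estimators are combined.
\item[2)] The proof evaluates the estimators only near points where $f$ is bounded below. For fixed $A$ and $M$ it therefore also covers monotone functions of the distances to the $o(n)$ nearest neighbours, since truncating these distances changes them there with exponentially small probability.
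\item[3)] By Theorem \ref{main}(b), the conclusion fails at elliptical densities with convex tails, where a monotone local estimator has risk $O(1/n)$.
\end{itemize}
\end{rem}

Monotonicity cannot be dropped when $M\ge2$. Fix $0<\gamma_1<\dots<\gamma_M$, and let $K^*=\sum_jw_jK_{\gamma_jI}$, where $\sum_jw_j\gamma_j^{2i}=\ind_{\{i=0\}}$ for $0\le i<M$. This linear combination is a kernel of order $2M$. The next theorem shows what nonlinear combinations add to it. Put
$$F=(f,L_Af,\dots,L_A^{M-1}f),\qquad \V_{A,M}(f)=\inf_\phi\|L_A^Mf-\phi\circ F\|_2^2 .$$

\begin{theo}\label{exact}
Let $1\le M<d$ and $\det A=1$. Assume H1, that $f\in C^{2M}$ has square integrable derivatives up to order $2M$, and that $DF$ has rank $M$ at $P$-almost every point. Let $H=hA_n$, where $\det A_n=1$, $A_n\to A$, $h\to0$ and $nh^{d+4M-2}/\log n\to\infty$. Then, with $\mathbf f=(\hat f_{\gamma_1H},\dots,\hat f_{\gamma_MH})$,
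$$\E\inf_\Phi\|\Phi\circ\mathbf f-f\|_2^2=\kappa_M^2(\gamma_1\cdots\gamma_M)^4\,h^{4M}\V_{A,M}(f)+\frac{\|K^*\|_2^2}{nh^d}+o\Big(h^{4M}+\frac1{nh^d}\Big).$$
\end{theo}

The estimator with kernel $K^*$ has the same expansion, with $\|L_A^Mf\|_2^2$ in place of $\V_{A,M}(f)$. So, for these bandwidths, nonlinear aggregation leaves the variance unchanged and improves only the constant in the bias, unless $L_A^Mf$ is a function of $F$.

\subsection{A data-driven approach}

Fix an integer $q\ge1$ and let $m=\lceil n/\log n\rceil$. Split the sample into a validation part of size $m$ and two further parts, of sizes $m$ and $n-2m$. Call one of the latter $\mathcal D_k$ and the other $\mathcal E_l$, and compute $\hat f_H$ from $\mathcal D_k$.

The knots $e^{j\epsilon}$, $|j|\le J$, divide $[0,\infty)$ into $2J+2$ intervals. Consider the space of functions $s\circ\hat f_H$, where $s(0)=0$ and $s$ is a polynomial of degree at most $q$ on each interval. If $(\varphi_r)$ is an orthonormal basis of this subspace of $L^2(\mu)$, form the candidate
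\begin{equation}\label{cand}
\sum_r\Big(\frac1l\sum_{X_i\in\mathcal E_l}\varphi_r(X_i)\Big)\varphi_r ,
\end{equation}
and truncate it to $[0,\log n]$. With degree zero, \eqref{cand} would be $\hat f_{\rm agg}$ with fixed bands in place of moving ones.

We use both assignments of $\mathcal D_k$ and $\mathcal E_l$, all $\epsilon=2^{-i}\in[1/n,1]$, all $J\le n^2$, and all $H$ with $\|H\|\le1$ and entries in $n^{-1}\mathbb Z$. Let $\tilde f$ be the candidate $v$ that minimizes $\|v\|_2^2-2m^{-1}\sum v(X_i)$, the sum running over the validation part.

\begin{theo}\label{data}
Assume H1 and H2.
\begin{itemize}
\item[(a)] $\limsup_n n^{4/(d+4)}\,\E\|\tilde f-f\|_2^2\le\mathcal C(f)$.
\item[(b)] If $f$ is elliptical with a convex tail, then $\E\|\tilde f-f\|_2^2=O((\log n/n)^{2/3})$.
\item[(c)] If $f$ is elliptical with a compactly supported generator $g\in C^\beta[0,\infty)$, for an integer $2\le\beta\le q+1$, then $\E\|\tilde f-f\|_2^2=O(n^{-2\beta/(2\beta+1)})$.
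\end{itemize}
\end{theo}

\section{Some models}\label{models}

The first two models are among those simulated in \cite{cfgk}.
\begin{itemize}
\item[1] \emph{Normal, with covariance $\Sigma=\Lambda^{-1}$.} The oracle rate is $1/n$ when $H$ is proportional to $\Sigma^{1/2}$. For scalar bandwidths, write $x=\Sigma^{1/2}z$, so that $\Delta f=(z^\top\Lambda z-\tr\Lambda)f$. Under the weight $f^2$ we have $z\sim N(0,I/2)$, and averaging over spheres gives
$$\frac{\V_I(f)}{\|\Delta f\|_2^2}=\frac{2\tr\Lambda^2-2(\tr\Lambda)^2/d}{2\tr\Lambda^2+(\tr\Lambda)^2}.$$
For $d=2$ and standard deviations $1$ and $0.25$ this is $225/803$. Level-set smoothing then multiplies the optimal asymptotic risk by $(225/803)^{1/3}\approx0.65$.
\item[2] \emph{An equal mixture of two normals with the same covariance and different means.} The characteristic function vanishes exactly on a discrete family of parallel hyperplanes, so $f$ is not elliptical. Theorems \ref{main}(a) and \ref{mono} apply, however close the means are.
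\item[3] \emph{Two separated copies of one compactly supported spherical density satisfying H1 and H2.} For small fixed $h$, the same function $\Phi$ works on both copies, so $R_n(hI)=O(1/n)$. Hence the connectedness in H2 cannot simply be removed.
\end{itemize}

\section{Final Remarks}
\begin{itemize}
\item[1)] Under H1 and H2, level-set smoothing of a kernel pilot always gains a constant factor, and it gains in rate exactly at elliptical densities.
\item[2)] The lower bounds are statements about classes of estimators, valid at each fixed density. They are not minimax bounds, and kernels of higher order escape them when $f$ is smoother.
\item[3)] The proofs of Proposition \ref{low} and Theorem \ref{mono} use only a region where $f$ is bounded below. They therefore also hold for the loss $\int(\hat f-f)^2f$ used in \cite{cfgk}.
\item[4)] In the lower bounds the pilots may be tuned using $f$ or an independent sample, but only $\Phi$ may be tuned on the pilot sample.
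\item[5)] For large bandwidths we prove only the population statement in Proposition \ref{sym}(b). We do not know under which conditions Theorem \ref{mono} extends to estimators of unbounded range.
\end{itemize}

\section{Appendix}

Constants $c,C>0$ may change from line to line. They depend only on $f$, $K$ and fixed parameters. We write $\chi^2(Q\|Q')=\int(dQ/dQ'-1)^2dQ'$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{chi}
Q'^{\otimes n}(E)\ge Q^{\otimes n}(E)^2\exp\{-n\chi^2(Q\|Q')\}.
\end{equation}

\medskip\noindent\textit{Proof of Proposition \ref{sym}}

\emph{Step 1: singular matrices.} Suppose that $A$ in (a) is singular. After a rotation, $A={\rm diag}(\alpha_1,\dots,\alpha_d)$ with $\alpha_1>0=\alpha_d$. By hypothesis $L_Af=\phi\circ f$ on $G$, where $\phi$ is bounded, continuous on the open set $f(G)$, and zero elsewhere.

Let $v$ be a smooth, compactly supported, divergence-free vector field. Then $\int\phi(f)\,v\cdot\nabla f=0$. Indeed, for continuous $\phi$ the integrand is a divergence, and the identity extends to bounded Borel $\phi$ by a monotone class argument. Integration by parts gives
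$$0=\int(L_Af)\,v\cdot\nabla f=-\sum_i\alpha_i^2\int\partial_if\,(\partial_iv\cdot\nabla f).$$
Take $v=(\partial_d\psi,0,\dots,0,-\partial_1\psi)$ with $\psi(x)=x_1x_d\,w(x/R)$, where $w$ is a smooth cutoff equal to one near the origin. As $R\to\infty$, $Dv$ stays bounded and tends to ${\rm diag}(1,0,\dots,0,-1)$. Hence $\int(\partial_1f)^2=0$, which is impossible for a density.

After a linear change of variables we may now assume that $A=I$ in (a), and that $H=I$ in (b).

\emph{Step 2: an identity.} Fix a unit vector $e$. For $t>0$ and $y\perp e$, a \emph{chord} at $(t,y)$ is a component $(a,b)$ of $\{s:f(y+se)>t\}$. It is \emph{regular} if $\partial_ef\ne0$ at both endpoints. By the implicit function theorem, $(t,y)$ are local coordinates on the set of regular chords, and $a,b$ are $C^1$ functions of them. Let $\nu$ be the measure $dt\,dy$ on this set. For a chord $I$ let $m_I=(a+b)/2$, and let $I^-=y+ae$ and $I^+=y+be$ be its endpoints.

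By Sard's theorem on each line, for almost every $(t,y)$ all chords are regular. The layer-cake formula and the one-dimensional area formula give, for $\varphi\ge0$,
\begin{equation}\label{cake}
\int f\varphi=\int\!\!\int_a^b\varphi(y+se)\,ds\,d\nu,\qquad \int[\varphi(I^-)+\varphi(I^+)]\,d\nu=\int\varphi\,|\partial_ef| .
\end{equation}

Let $u=f_{hI}$, the convolution with $K_h=h^{-d}K(\cdot/h)$. For chords $I=(t,y,a,b)$ and $J=(t',y',a',b')$, put $k(s)=K_h(y-y'+se)$ and
$$\Gamma(I,J)=\int_{a'}^{b'}[k(a-s')-k(b-s')]\,ds'=-\int_a^b\!\!\int_{a'}^{b'}k'(s-s')\,ds'\,ds .$$
By \eqref{cake}, $u(I^-)-u(I^+)=\int\Gamma(I,J)\,d\nu(J)$ and $\iint|\Gamma|\,d\nu\,d\nu\le\int u|\partial_ef|<\infty$. Since $k'$ is odd, $\Gamma$ is antisymmetric.

Let $r,r'$ be the half-lengths of $I,J$. The function $N(s)=\int_{s-r'}^{s+r'}k$ is even and nonincreasing in $|s|$, and
\begin{equation}\label{gam}
\Gamma(I,J)=N(r-m_I+m_J)-N(r+m_I-m_J).
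\end{equation}
Thus $(m_I-m_J)\Gamma(I,J)\ge0$. With $\psi=\arctan$, symmetrization yields
\begin{equation}\label{ident}
\int\psi(m_I)[u(I^-)-u(I^+)]\,d\nu=\frac12\iint[\psi(m_I)-\psi(m_J)]\,\Gamma(I,J)\,d\nu\,d\nu ,
\end{equation}
and the integrand on the right is nonnegative.

\emph{Step 3: $m_I$ is locally constant.} Consider case (a). As $h\to0$, we have $u=f+\kappa_1h^2\Delta f+h^2r_h$ with $\|r_h\|_2\to0$. Both $f$ and $\Delta f$ agree at the endpoints of a regular chord. By \eqref{cake}, the left side of \eqref{ident} is therefore $o(h^2)$.

On the right side keep only the pairs in one small coordinate patch for which $J$ has coordinates $(t,y)-h\zeta$, with $\zeta=(\zeta_0,\zeta_1)\in\R\times e^\perp$ and $\|\zeta\|\le1$. For small $h$ we have $\Gamma(I,J)=\int_{b'-b}^{a-a'}k$, and $d\nu(J)=h^dd\zeta$. Divide by $h^2$ and apply Fatou's lemma. With gradients taken in $(t,y)$, we obtain
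$$\iint\psi'(m)\,(\nabla m\cdot\zeta)\Big(\int_{-\nabla b\cdot\zeta}^{\nabla a\cdot\zeta}K(\zeta_1+se)\,ds\Big)d\zeta\,d\nu=0 .$$
The inner interval has signed length $2\nabla m\cdot\zeta$, and $K>0$ near the origin. So $\nabla m=0$.

Consider case (b), with $h=1$. The function $\Phi$ is continuous on the interval $u(G)\subset(0,\infty)$, because $f$ and $u$ are continuous and $u$ tends to zero at infinity. It has no local extremum on $u(G)$, because $f$ has none on $G$. So it is injective there, and the left side of \eqref{ident} is zero. The integrand on the right is continuous and nonnegative, so it vanishes. For $J$ close to $I$, the derivative $N'(s)=k(s+r')-k(s-r')$ is negative near $s=r$. By \eqref{gam}, $m_J=m_I$.

\emph{Step 4: radial symmetry.} By Step 3, $f$ is invariant near $I^-$ under the reflection in the hyperplane $\{x\cdot e=m_I\}$. Hence, for every regular chord,
\begin{equation}\label{refl}
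\nabla f(I^+)=\nabla f(I^-)-2\,\partial_ef(I^-)\,e .
\end{equation}
Any chord is an increasing union of regular chords on the same line, at levels decreasing to its own. So \eqref{refl} holds for all chords. In particular, a chord with $\partial_ef(I^-)>0$ is regular.

Fix $x\in G$ and put $v=\nabla f(x)$. For each unit vector $e$ with $v\cdot e>0$, let $\ell(e)$ be the length of the chord in direction $e$ that starts at $x$. This chord is regular, so $\ell$ is $C^1$. Differentiating $f(x+\ell(e)e)=f(x)$ in a direction $\dot e\perp e$, and using \eqref{refl}, gives
$$-\dot\ell\,(v\cdot e)+\ell\,(v\cdot\dot e)=0 .$$
The hemisphere $\{v\cdot e>0\}$ is connected, so $\ell(e)=2\lambda(x)\,v\cdot e$ for some $\lambda(x)>0$.

Put $z(x)=x+\lambda(x)\nabla f(x)$. The chord in direction $e$ has $m_I=z(x)\cdot e$. Applying Step 3 in $d$ independent directions shows that $z$ is locally constant on $G$. If $G$ is connected, $z$ is constant. If $f$ is analytic, then $f$ is radial on all of $\R^d$ about each value of $z$. A density cannot be radial about two points, since it would then be periodic, so again $z$ is constant. Thus $\nabla f(x)$ is a nonnegative multiple of $z-x$ at every $x$, and $f$ is radial and nonincreasing. \hfill$\square$

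\medskip
The lower bounds use pairs of points with nearly the same density and different biases. Let $\bar f(x,r)$ be the mean of $f(x+rA\theta)$ over the unit sphere $\|\theta\|=1$.

\begin{lem}\label{pairs}
Assume H1 and H2, and that $f$ is not elliptical. There are $c_0,\alpha,\tau>0$ and $0<\rho_0\le\tau/2$ with the following property. For every $A$ with $\|A\|=1$ there are disjoint balls $U,U'$, with $P(U\cup U')\le1/2$, and unit vectors $e,e'$, such that:
\begin{itemize}
\item[(i)] $f\ge c_0$ on $U\cup U'$, $\partial_ef\ge c_0$ on $U$, and $\partial_{e'}f\ge c_0$ on $U'$.
\item[(ii)] Let $v=f$, or $v=f_H$ with $\|H\|\le\rho_0$, and let $0\le\delta\le\tau$. There are a set $W$ with $\mu(W)\ge c_0$ and an injective $C^1$ map $x\mapsto x'$ on $W$, with Jacobian at least $c_0$ in absolute value, such that
$$v(x')=v(x)-\delta,\qquad \mathcal B(x,\tau)\subset U,\qquad \mathcal B(x',\tau)\subset U'.$$
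\item[(iii)] For these pairs and $r\le\rho_0$, $\ \bar f(x',r)-\bar f(x,r)\ge f(x')-f(x)+\alpha r^2$.
\end{itemize}
\end{lem}

\noindent\textit{Proof of Lemma \ref{pairs}}

Let $A_0$ be positive semidefinite with $\|A_0\|=1$. By Proposition \ref{sym} there are $p,p'\in G$ with $f(p)=f(p')=t_0$ and $L_{A_0}f(p)<L_{A_0}f(p')$. Let $e,e'$ be the directions of the gradient at these points, and let $U,U'$ be balls around them of a small radius $4r_0$. Then (i) holds, and for all $A$ near $A_0$
$$\inf_{U'}L_Af-\sup_UL_Af\ge2d\alpha>0 .$$
By compactness, finitely many such pairs cover all $A$. It is therefore enough to treat one pair.

The function $z\mapsto f(x+Az)$ has Laplacian $(L_Af)(x+Az)$. So $\bar f(x,r)-f(x)$ lies between $r^2/(2d)$ times the infimum and the supremum of $L_Af$ on $\mathcal B(x,r)$. Thus (iii) follows from the inclusions in (ii).

For (ii), consider the cylinder of points $p+se+y$ with $|s|\le r_0$, $y\perp e$ and $\|y\|<\eta$. Choose $\eta$ and $\rho_0$ small. Then $c_0\le\partial_ev\le\|\nabla f\|_\infty$ on the cylinder, $v<t_0-c_0r_0/2$ on one base, and $v>t_0+c_0r_0/2$ on the other. Hence $(v,y)$ are coordinates on part of the cylinder, with range $\{|t-t_0|<c_0r_0/2,\ \|y\|<\eta\}$ and with Jacobian bounded above and below. Do the same at $p'$, identifying $e^\perp$ with $e'^\perp$. In these coordinates take the map $(t,y)\mapsto(t-\delta,y)$ on $|t-t_0|<c_0r_0/4$. Put $\tau=\min(r_0,c_0r_0/4)$, and finally decrease $c_0$. \hfill$\square$

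\medskip
By (ii), the error $\varepsilon$ of any estimator satisfies
\begin{equation}\label{sum}
\|\varepsilon\|_2^2\ge c\int_W[\varepsilon(x')-\varepsilon(x)]^2dx .
\end{equation}

\noindent\textit{Proof of Theorem \ref{mono}}

We may take the range to be $\rho_0$. Apply Lemma \ref{pairs} with $v=f$ and $\delta=n^{-2/(d+4)}$, and fix a pair $x,x'$. Put
$$\xi_i=\big(\rho_0-\|A^{-1}(X_i-x')\|\big)_+-\big(\rho_0-\|A^{-1}(X_i-x)\|\big)_+ .$$
At most one of the two terms is nonzero. Therefore $f_j(x')-f_j(x)$ is an odd function of $(\xi_1,\dots,\xi_n)$, nondecreasing in each coordinate. Let $E$ be the increasing event that these $M$ differences are all nonnegative.

The law $Q$ of $\xi_1$ has an atom at zero of mass at least $1/2$. Its densities at $\rho_0-r$ and at $r-\rho_0$, for $0<r<\rho_0$, are respectively
$$q_+(r)=d\omega_d(\det A)\,r^{d-1}\bar f(x',r),\qquad q_-(r)=d\omega_d(\det A)\,r^{d-1}\bar f(x,r).$$
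Define $Q_0$ by replacing $q_+$ with $q_-$, and $Q_1$ by replacing $q_+$ with $\min(q_+,q_-)$. In both cases adjust the atom to keep total mass one.

The law $Q_0$ is symmetric, so under $Q_0^{\otimes n}$ each difference is nonnegative with probability at least $1/2$. By the inequality of \cite{harris}, increasing events of independent real random variables are positively correlated. Hence $Q_0^{\otimes n}(E)\ge2^{-M}$.

By (iii), $\bar f(x',r)-\bar f(x,r)\ge-\delta+\alpha r^2$. So the densities of $Q_0$ and $Q_1$ differ only for $r\le(\delta/\alpha)^{1/2}$, and there by at most $d\omega_d(\det A)r^{d-1}\delta$. Using $f\ge c_0$ and $\det A\le1$, we get
$$\chi^2(Q_0\|Q_1)\le C\delta^{2+d/2}+C\delta^{2+d}\le C/n ,$$
where the second term comes from the atom. Finally, $Q$ is stochastically larger than $Q_1$. By \eqref{chi},
$$Q^{\otimes n}(E)\ge Q_1^{\otimes n}(E)\ge c\,4^{-M}.$$

On $E$, for every nondecreasing $\Phi$, the estimate at $x'$ is at least the estimate at $x$. Since $f(x')=f(x)-\delta$, this gives $\varepsilon(x')-\varepsilon(x)\ge\delta$. Take expectations in \eqref{sum}. \hfill$\square$

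\medskip\noindent\textit{Proof of Proposition \ref{low}}

Put $h=\|H\|$, $A=H/h$ and $\sigma=(n\det H)^{-1/2}$, and let $h_*$ be the smallest eigenvalue of $H$. Write $u=f_H$, $\hat u=\hat f_H$ and $\varepsilon=\Phi\circ\hat u-f$. The \emph{window} of a point $y$ is $y+H\mathcal B(0,1)$. Let $\sigma_0$ be a small constant.

\emph{The case $\sigma\ge\sigma_0$.} Use Lemma \ref{pairs} with $v=f$ and $\delta=\tau$. The union of the windows of $x$ and $x'$ has probability at most $\min(1/2,C/n)$. So it contains no observation with probability at least $c$. In that event $\hat u(x)=\hat u(x')=0$, and $\varepsilon(x')-\varepsilon(x)=\tau$ for every $\Phi$. By \eqref{sum}, $R_n(H)\ge c$.

\emph{The case $\sigma<\sigma_0$.} Put
$$N=1+4\|K\|_2\|f\|_\infty^{1/2},\qquad N_1=\max(1,N/c_0),\qquad \delta=(1+2N_1\|\nabla f\|_\infty)\sigma .$$
Use Lemma \ref{pairs} with $v=u$, fix a pair $x,x'$, and let $t=u(x)$. Since $u(x)=\int K(z)\bar f(x,h\|z\|)dz$, part (iii) gives $f(x)-f(x')\ge\delta+ch^2$.

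Consider the segments $S=[x-\ell\theta,x+\ell\theta]$ and $S'=[x'-\ell\theta',x'+\ell\theta']$, chosen as follows.
\begin{itemize}
\item If $h_*\ge\sigma$, take $\ell=N\sigma/c_0$, $\theta=e$ and $\theta'=e'$.
\item If $h_*<\sigma$, take $\ell=h_*$, and let $\theta=\theta'$ be a unit eigenvector of $H$ for $h_*$.
\end{itemize}
In both cases $\ell\le N_1\sigma$. For small $\sigma_0$, the windows of the points of $S$ and $S'$ lie in $U$ and $U'$ respectively, and
\begin{equation}\label{gap}
\min_Sf-\max_{S'}f\ge\sigma+ch^2 .
\end{equation}

We next construct a density $f^\dagger$ such that $K_H*f^\dagger$ is at most $t-N\sigma$ at the first endpoint of each segment, and at least $t+N\sigma$ at the second. If $h_*\ge\sigma$, this already holds for $u$ on $S$, by (i), and it suffices to add $\delta$ to $f$ on the union of the windows of the two endpoints of $S'$. If $h_*<\sigma$, the four endpoints have disjoint windows and $u=t+O(\sigma)$ at each of them. It then suffices to add a suitable constant of order $\sigma$ on each window. In both cases, restore total mass one by multiplying $f$ by a constant outside $U\cup U'$. For small $\sigma_0$ we have $0\le f^\dagger\le2f$, and the corresponding law satisfies
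$$\chi^2(P^\dagger\|P)\le C\sigma^2\det H=C/n .$$

Let $E_x$ be the event that both $\hat u(S)$ and $\hat u(S')$ contain $[t-\sigma,t+\sigma]$. Under $P^\dagger$, the variance of $\hat u$ at any point is at most $2\|f\|_\infty\|K\|_2^2\sigma^2$. By Chebyshev's inequality at the four endpoints and the intermediate value theorem, $E_x$ has probability at least $1/2$ under $P^\dagger$. By \eqref{chi}, it has probability at least $c$ under $P$.

On $E_x$, each value in $[t-\sigma,t+\sigma]$ is taken by $\hat u$ at some $y\in S$ and some $y'\in S'$. By \eqref{gap}, $|\varepsilon(y)|+|\varepsilon(y')|\ge\sigma+ch^2$, whatever $\Phi$ is. The one-dimensional area formula gives
$$\int_S|\varepsilon|\,\|\nabla\hat u\|+\int_{S'}|\varepsilon|\,\|\nabla\hat u\|\ge2\sigma(\sigma+ch^2)\,\ind_{E_x}.$$
Integrate over $x\in W$. The left side becomes at most $C\ell\,\|\varepsilon\|_2\|\nabla\hat u\|_2$. Take the infimum over $\Phi$, then expectations, and apply the Cauchy--Schwarz inequality. Since $\E\|\nabla\hat u\|_2^2\le C(1+\sigma/h_*)^2$, we obtain
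$$c\,\sigma(\sigma+h^2)\le C\ell\,(1+\sigma/h_*)\,R_n(H)^{1/2}.$$
For both choices of $\ell$, we have $\ell(1+\sigma/h_*)\le C\sigma$. The claim follows. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{exact}}

\emph{Step 1: a change of pilots.} Let $(w_{ij})$ solve the Vandermonde system $\sum_jw_{ij}\gamma_j^{2k}=\ind_{\{k=i\}}$, $0\le i,k<M$. Put
$$\hat F_i=\kappa_i^{-1}h^{-2i}\sum_jw_{ij}\hat f_{\gamma_jH},\qquad \hat F=(\hat F_0,\dots,\hat F_{M-1}),\qquad \bar F=\E\hat F .$$
Functions of $\mathbf f$ are the same as functions of $\hat F$, and $\hat F_0$ is the estimator with kernel $K^*$. For $i\le M$, Taylor's formula gives
$$f_{\gamma H}=\sum_{k\le i}\kappa_k(\gamma h)^{2k}L_{A_n}^kf+o(h^{2i})$$
in $L^2$ and locally uniformly. For $i<M$ the expansion also holds locally in $C^1$. So $\bar F\to F$ in $L^2$ and locally in $C^1$.

Put $\sigma=(nh^d)^{-1/2}$ and $Z=(\hat F_0-\bar F_0)/\sigma$. Since $\sum_jw_{0j}\gamma_j^{2M}=(-1)^{M-1}\prod_j\gamma_j^2$,
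\begin{equation}\label{dec}
\hat F_0-f=h^{2M}(b+o(1))+\sigma Z,\qquad b=b_0L_A^Mf,\quad b_0=(-1)^{M-1}\kappa_M\prod_j\gamma_j^2 ,
\end{equation}
where the $o(1)$ is nonrandom and tends to zero in $L^2$.

By Bernstein's inequality on a grid of polynomial size, $\hat F-\bar F$ is $O_P(h^{2-2M}\sigma\sqrt{\log n})$ uniformly on compact sets. Its gradient obeys the same bound divided by $h$. Hence, uniformly on compact sets,
\begin{equation}\label{unif}
\hat F-\bar F=o_P(h),\qquad D\hat F-DF=o_P(1).
\end{equation}
Computing variances also gives $\E\|\hat F-F\|_2^2\to0$ and $\E\|\nabla Z\|_2^2=O(h^{-2})$.

For bounded $w$, the variable $\int wZ^2$ has mean tending to $\|K^*\|_2^2\int wf$. It is a diagonal sum plus a degenerate $U$-statistic, so its variance is $O(n^{-1}+h^d)$. The variable $\int wbZ$ is centred, with variance $O(h^d)$. Thus, in probability,
\begin{equation}\label{quad}
\int wZ^2\to\|K^*\|_2^2\int wf,\qquad \int wbZ\to0 .
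\end{equation}

\emph{Step 2: the upper bound.} Let $\phi$ be Lipschitz with $\phi(0)=0$. Then $\E\|\phi(\hat F)-\phi(F)\|_2^2\to0$. By \eqref{dec},
\begin{equation}\label{upper}
\E\|\hat F_0-b_0h^{2M}\phi(\hat F)-f\|_2^2=b_0^2h^{4M}\|L_A^Mf-\phi(F)\|_2^2+\sigma^2\|K^*\|_2^2+o(h^{4M}+\sigma^2).
\end{equation}
On $\{f=0\}$, both $F$ and $L_A^Mf$ vanish almost everywhere. The image under $F$ of Lebesgue measure on $\{f>0\}$ is a Radon measure on $(0,\infty)\times\R^{M-1}$. So Lipschitz functions with compact support in this half-space suffice in the definition of $\V_{A,M}(f)$. The upper bound follows.

\emph{Step 3: the noise averages out along level sets.} Let $\Omega\subset\{f>0\}$ be the open set where $DF$ has rank $M$. Near each point of $\Omega$, choose $d-M$ coordinates $y$ of $x$ such that $(F,y)$ is a local diffeomorphism. By \eqref{unif} and the inverse function theorem, there are a neighbourhood $V$ of the point and a box $\Pi=\Pi_1\times\Pi_2\subset\R^M\times\R^{d-M}$ for which the following holds with probability tending to one. The maps $(\hat F,y)$ and $(\bar F,y)$ send $V$ into $\Pi$ and have local inverses $\hat S$ and $\bar S$ on $\Pi$. These converge in $C^1$ to the local inverse of $(F,y)$, and $\|\hat S-\bar S\|_\infty=o_P(h)$. Taking $\Pi$ small, all convex combinations of $\hat S$ and $\bar S$ are uniformly bi-Lipschitz.

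Let $w$ be continuous with compact support in $V$. For every function $\phi$,
\begin{equation}\label{push}
\int wZ\,\phi(\hat F)=\int_{\Pi_1}\phi\,\hat\pi,\qquad \hat\pi(t)=\int_{\Pi_2}(wZ)(\hat S(t,y))\,|\det D\hat S|\,dy .
\end{equation}
We claim that
\begin{equation}\label{pi}
\|\hat\pi\|_{L^2(\Pi_1)}\to0\quad\text{in probability.}
\end{equation}
Define $\bar\pi$ in the same way from $\bar S$. Integrating $\nabla Z$ along the segments from $\bar S$ to $\hat S$ gives
$$\|\hat\pi-\bar\pi\|_{L^2(\Pi_1)}\le o_P(1)\|Z\|_2+C\|\hat S-\bar S\|_\infty\|\nabla Z\|_2=o_P(1).$$
Moreover, $\sigma\bar\pi(t)$ is the centred empirical mean of the nonrandom function
$$x\mapsto\int_{\Pi_2}w(\bar S(t,y))\,K^*_H(\bar S(t,y)-x)\,|\det D\bar S|\,dy .$$
This function has $L^1$ norm at most $C$. Only the $y$ within $Ch$ of the corresponding coordinates of $x$ contribute, so it is bounded by $Ch^{-M}$. Therefore
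$$\E\bar\pi(t)^2\le \frac{Ch^{-M}}{n\sigma^2}=Ch^{d-M}\to0,$$
which proves \eqref{pi}.

\emph{Step 4: the lower bound.} Let $a_n^2=h^{4M}+\sigma^2$. Take a countable, locally finite partition of unity $(w_j)$ of $\Omega$, with each $w_j$ supported in a neighbourhood as in Step 3. It suffices to argue along a subsequence on which $h^{2M}/a_n\to\lambda_1$ and $\sigma/a_n\to\lambda_2$. We may also assume that \eqref{unif}, \eqref{quad} and \eqref{pi} hold almost surely, in every chart and for every $w_j$, and that \eqref{quad} does so for $w=1$. Fix such an outcome.

Write any sequence of functions of the pilots as $\hat F_0+a_n\phi_n(\hat F)$. By \eqref{dec}, its error divided by $a_n$ is
$$\varepsilon_n=\lambda_1b+\lambda_2Z+\phi_n(\hat F)+o(1)\quad\text{in }L^2 .$$
To bound $\liminf\|\varepsilon_n\|_2^2$ from below, we may pass to a subsequence that realizes it and assume that it is finite. Then $\phi_n(\hat F)$ is bounded in $L^2$, so $\phi_n$ is bounded in each $L^2(\Pi_1)$. Along a further subsequence, $\phi_n$ converges weakly on all the boxes $\Pi_1$ to one function $\phi$. Formula \eqref{push}, with $Z$ replaced by $1$, then shows that $\phi_n(\hat F)\to\phi(F)$ weakly in $L^2(\Omega)$.

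Let $w=w_1+\dots+w_j\le1$. By \eqref{quad}, \eqref{push} and \eqref{pi}, the cross terms containing $Z$ in $\int w\varepsilon_n^2$ tend to zero. By weak lower semicontinuity,
$$\liminf\|\varepsilon_n\|_2^2\ge\int w\,(\lambda_1b+\phi(F))^2+\lambda_2^2\|K^*\|_2^2\int wf .$$
Let $j\to\infty$ and use $P(\Omega)=1$. The limit of the right side is at least $\lambda_1^2b_0^2\V_{A,M}(f)+\lambda_2^2\|K^*\|_2^2$. This bound holds for every choice of $\phi_n$, hence for the infimum over $\Phi$. Fatou's lemma completes the proof. \hfill$\square$

\begin{lem}\label{link}
Assume H1 and H2. Let $f$ be elliptical with matrix $A$ and a convex tail, and let $H=hA$. Then $f=\Phi\circ f_H$ for a nondecreasing Lipschitz function $\Phi$ that vanishes at zero and is constant for large arguments. If $g\in C^\beta[0,\infty)$ has compact support, one can instead take $\Phi$ of class $C^\beta$ with compact support in $(0,\infty)$.
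\end{lem}

\noindent\textit{Proof of Lemma \ref{link}}

We may assume that $A=I$ and $x_0=0$. Write $f(x)=f^\circ(\|x\|)$ and $f_H(x)=u^\circ(\|x\|)$, and let $R\le\infty$ be the radius of the support. Since $P(G)=1$, the function $f^\circ$ is strictly decreasing on $[0,R)$. By reflection,
$$-(u^\circ)'(r)=\int_{z_1>0}|\partial_1K_H(z)|\,[f(re_1-z)-f(re_1+z)]\,dz .$$
This is nonnegative for all $r$, and positive for finite $r\in(0,R]$. Also $d\,(u^\circ)''(0)=-\int\nabla K_H\cdot\nabla f<0$. Since $|(f^\circ)'(r)|\le Cr$, it follows that $|(f^\circ)'|\le C|(u^\circ)'|$ on bounded intervals.

For large $r$, the function $|(f^\circ)'|$ is nonincreasing. Keeping only the $z$ with $\|re_1-z\|\le r$ gives
$$-(u^\circ)'(r)=\int K_H(z)\,\big|(f^\circ)'(\|re_1-z\|)\big|\,\frac{r-z_1}{\|re_1-z\|}\,dz\ge c\,|(f^\circ)'(r)| .$$
Thus $|f^\circ(r)-f^\circ(r')|\le C|u^\circ(r)-u^\circ(r')|$ for all $r,r'$. Both functions decrease to zero, so the first claim follows.

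For the second claim, a smooth even function is a smooth function of the square \citep{whitney}. So $u^\circ(r)=v(r^2)$ with $v\in C^\infty[0,\infty)$. By the above, $v>0$ and $v'<0$ on $[0,R^2+\eta]$ for some $\eta>0$. Put $\Phi=g\circ v^{-1}$ on $[v(R^2+\eta),v(0)]$. Extend it by zero to the left, and to the right as a compactly supported $C^\beta$ function. \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{main}}

For $M=1$, the rank condition of Theorem \ref{exact} is $P(G)=1$. Let $H=hA_n$, with $\det A_n=1$, $A_n\to A$ and $n^{1/(d+4)}h\to a\in(0,\infty)$. Taking $\gamma_1=1$, that theorem gives
\begin{equation}\label{lim}
n^{4/(d+4)}R_n(H)\to\kappa_1^2a^4\V_A(f)+\|K\|_2^2a^{-d}.
\end{equation}
The infimum of the right side over $a$ and $A$ is $\mathcal C(f)$. So the upper limit in the theorem is at most $\mathcal C(f)$, for every $\rho>0$.

Let $f$ be non-elliptical and $\rho\le\rho_0$. Since $\det H\le\|H\|^d$, Proposition \ref{low} gives $R_n(H)\ge cn^{-4/(d+4)}$, and hence $\mathcal C(f)>0$. It also shows that a sequence $H$ with $R_n(H)=O(n^{-4/(d+4)})$ satisfies $\|H\|\le Cn^{-1/(d+4)}$ and $\det H\ge cn^{-d/(d+4)}$. All eigenvalues of $H$ are then of order $n^{-1/(d+4)}$. So every subsequence has a further subsequence along which \eqref{lim} applies. This proves (a).

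Let $f$ be elliptical with matrix $A$, normalized so that $\det A=1$. Then $L_Af$ is a function of $\|A^{-1}(x-x_0)\|$, which on $\{f>0\}$ is a function of $f$. Hence $\V_A(f)=0$. If the tail is convex, Lemma \ref{link} gives, for $H=hA$,
$$\E\|\Phi\circ\hat f_H-f\|_2^2\le C\,\E\|\hat f_H-f_H\|_2^2\le C\|K_H\|_2^2/n .$$
This proves (b). \hfill$\square$

\medskip\noindent\textit{Proof of Theorem \ref{data}}

Take $n$ so large that $\|f\|_\infty\le\log n$. Truncation then does not increase the loss.

Condition on the candidates, whose number is at most $n^C$, and let $v_*$ be the one closest to $f$. With $P_m$ the empirical measure of the validation part,
$$\|\tilde f-f\|_2^2\le\|v_*-f\|_2^2+2(P_m-P)(\tilde f-v_*).$$
For every candidate $v$, we have $|v-v_*|\le\log n$ and $P(v-v_*)^2\le\|v-v_*\|_2^2\log n$. Bernstein's inequality and a union bound give, for $0<\eta<1$,
$$\E\max_v\big\{2(P_m-P)(v-v_*)-\eta\|v-v_*\|_2^2\big\}\le\frac{C\log^2n}{\eta m}.$$
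Take $\eta=1/\log n$ and use $\|\tilde f-v_*\|_2^2\le2\|\tilde f-f\|_2^2+2\|v_*-f\|_2^2$. We obtain
$$\E\|\tilde f-f\|_2^2\le(1+o(1))\min_v\E\|v-f\|_2^2+Cn^{-1}\log^4n .$$

It remains to exhibit one good candidate in each case. Given $\mathcal D_k$, \eqref{cand} is a projection estimator on a space of dimension at most $(q+1)(2J+2)$. So, for each admissible $s$, its risk is at most
\begin{equation}\label{proj}
\E\|s\circ\hat f_H-f\|_2^2+CJ/l .
\end{equation}

(a) Take $k=n-2m$ and $l=m$. Fix $a>0$ and $A$ with $\det A=1$. Let $H=hA_n$, with $\det A_n=1$, be a grid point nearest to $an^{-1/(d+4)}A$. Let $\phi$ be continuous and piecewise linear, with compact support in $(0,\infty)$ and knots $e^{j\epsilon}$, $|j|\le J$, for fixed $\epsilon=2^{-i}$ and $J$. Then $s(t)=t-\kappa_1h^2\phi(t)$ is admissible. By \eqref{upper} and $k/n\to1$, the bound \eqref{proj} multiplied by $n^{4/(d+4)}$ tends to
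$$\kappa_1^2a^4\|L_Af-\phi\circ f\|_2^2+\|K\|_2^2a^{-d}.$$
Such functions $\phi$ suffice in the definition of $\V_A(f)$. Take the infimum over $\phi$, $a$ and $A$.

For (b) and (c), take $k=m$ and $l=n-2m$. Let $H$ be a grid point nearest to $H_0=A/(2\|A\|)$, and let $\Phi$ be given by Lemma \ref{link} for $H_0$. Since $\|f_H-f_{H_0}\|_2\le\|H-H_0\|\,\|\nabla f\|_2$,
$$\E\|\Phi\circ\hat f_H-f\|_2^2\le Cn^{-1}\log n .$$
Also $\|\hat f_H\|_2\le\|K_H\|_2\le C$ and $\int\hat f_H=1$.

(b) Take $J=\lceil\epsilon^{-1}\log n\rceil$, and let $s$ equal on each interval the value of $\Phi$ at its left endpoint. Then $|s(t)-\Phi(t)|^2\le C(\epsilon^2t^2+t/n)$. So \eqref{proj} is at most $C(\epsilon^2+\log n/(n\epsilon))$. Choose $\epsilon$ of order $(\log n/n)^{1/3}$.

(c) Take $J=\lceil C/\epsilon\rceil$, so that the knots cover the support of $\Phi$. On each interval let $s$ be the Taylor polynomial of $\Phi$ of degree $\beta-1$ at the left endpoint. Then $|s(t)-\Phi(t)|\le C\epsilon^\beta t$. So \eqref{proj} is at most $C(\epsilon^{2\beta}+1/(n\epsilon)+n^{-1}\log n)$. Choose $\epsilon$ of order $n^{-1/(2\beta+1)}$. \hfill$\square$

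\end{document}
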